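# Roughness as the Barrier for Quantum Energy Conserving Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy Conserving Descent (ECD) crosses tall barriers without an exponential cost, and its quantization (qECD) does so faster than its stochastic version (sECD). We ask what obstructs these dynamics, if height does not. No perturbation of small amplitude obstructs sECD. For qECD, the obstruction is the quadratic variation $Q$ of the logarithm of the potential. In one dimension, as the resolution $\sigma$ tends to zero, roughness multiplies the qECD hitting time by at most $C(1+Q)e^{Q/16}$, and the constant $1/16$ is optimal. In particular, the hitting time stays bounded for $1/2$-Hölder potentials. Below that exponent, an arbitrarily small explicit ripple makes it diverge like $\sigma^{-2}$, which is the worst possible rate. The quantum advantage then becomes an unbounded slowdown. A different operator ordering removes the obstruction.

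## 1 Introduction

**Table 1.** qECD hitting times as $\sigma\to0$. Here $T_{\rm sm}$ is the smooth scale (1.1) and $Q$ is the roughness (2.1). By Proposition 2.2, roughness has no such effect on sECD.

| Landscapes | Upper bound for all | Lower bound for some |
|---|---|---|
| $Q=0$, including $C^\alpha$ with $\alpha>1/2$ | $C\,T_{\rm sm}$ | $c\,T_{\rm sm}$ |
| $Q<\infty$, including $C^{1/2}$ | $C(1+Q)e^{Q/16}\,T_{\rm sm}$ | $c\,e^{Q/16}\,T_{\rm sm}$ |
| $C^\alpha$ with $0\le\alpha<1/2$ | $O(\sigma^{-2})$ | $\Omega(\sigma^{-2})$ |

### 1.1 Background

ECD [2] minimizes an objective $F$ by moving a particle of mass proportional to $1/V$, where $V=F-F_0$ and $F_0$ is a guess for $\min F$. Sun, Wang, Hayden and Blanchet [1] introduced sECD and qECD and studied them on positive $C^1$ double wells. They computed the sECD hitting time from a local minimum $-a$ to the global minimum $a$. By a WKB analysis, they bounded the qECD hitting time by a multiple of

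$$T_{\rm sm}:=I^2\sqrt{\frac{V_0}{V_1}},\qquad I:=\int_{-a}^a\frac{d\theta}{\sqrt{V(\theta)}},\quad V_0:=V(a),\quad V_1:=V(-a).\tag{1.1}$$

Neither answer is exponential in the barrier height, and neither contains a derivative of $V$. Both make sense for a merely continuous objective, such as one corrupted by noise, and both barely change under small ripples. We ask whether the dynamics are as robust as these formulas suggest.

Rough coefficients are known to trap waves. Smoothing and dispersive estimates for $\partial V\partial$ hold under bounded variation hypotheses [3, 4, 5], and observability holds at Zygmund regularity [6]. Castro and Zuazua [7] used resonant oscillations to trap a sequence of modes in a medium that is $C^\alpha$ for every $\alpha<1$. Estimates that are uniform over all modes therefore need about one derivative. We show that the hitting time needs half of one. Localization has also been studied for random divergence-form lattices [8] and as an obstacle to adiabatic optimization [9].

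The closest work to our upper bound is that of Bessonov and Denisov [10]. They characterize, by a square-summable oscillation condition, the infinite strings on which a wave front survives. Attenuation by summed squared reflection coefficients goes back to O'Doherty and Anstey [11], and is proved for random media in [12]. Square-summability controls frequency-averaged transmission in the work of Deift and Killip [13]. We use these ideas, together with the principle of the chirped mirror [14] and Zener's solvable model [15]. To our knowledge, the hitting times of ECD on rough landscapes have not been studied.

### 1.2 Main Results and Organization

Section 2 defines the roughness $Q$ and recalls the two dynamics. We then prove three results.

- **An Arrhenius law.** The worst-case qECD hitting time at roughness $Q$ is $e^{Q/16}T_{\rm sm}$, up to a factor $C(1+Q)$ (Theorems 3.1 and 4.2).
- **A sharp threshold.** Adding $\varepsilon|\theta|^m\cos|\theta|^{-n}$ to the barrier of a double well leaves the hitting time bounded if $n\le2m$. If $n>2m$, the hitting time has order $\sigma^{-2}$, and no landscape has a worse rate (Theorems 4.1 and 3.1).
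- **A remedy.** With the ordering $V^{1/4}\hat pV^{1/2}\hat pV^{1/4}$, the smooth bound holds on every continuous landscape (Corollary 3.2).

Section 5 finds the roughness at which the quantum advantage of [1] can be lost, and Section 6 lists open questions. The remaining proofs are in the appendices. As in [1], all statements concern continuous hitting times and not query complexity.

## 2 Preliminaries

### 2.1 Assumptions and Notations

A *landscape* is a continuous $V:\mathbb R\to(0,\infty)$ with a global minimum at $a>0$, such that $V\to\infty$ at infinity and $\int V^{-1/2}<\infty$. A *double well* is a $C^1$ landscape whose only local minima are $\pm a$. The Liouville coordinate and the *profile* of $V$ are

$$y(\theta):=\int_{-a}^\theta V^{-1/2},\qquad f(y):=\log V(\theta(y)).$$

Thus $-a$ and $a$ correspond to $y=0$ and $y=I$.

**Definition 2.1.** The *roughness* of $V$ is

$$Q:=\limsup_{h\downarrow0}\frac1h\int_0^I\big(f(y+h)-f(y)\big)^2dy.\tag{2.1}$$

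This is an upper version of the quadratic variation of Russo and Vallois [16]. It vanishes if $V$ has bounded variation on $[-a,a]$, or is $C^\alpha$ there with $\alpha>1/2$. If $\log V$ is $1/2$-Hölder in $\theta$ with constant $K$, then $Q\le2aK^2$.

Constants $c,C>0$ are absolute unless stated otherwise. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$, and the meaning of "small" and "large", may depend on $V$.

### 2.2 Stochastic ECD (sECD)

At energy $E$, the sECD particle moves with speed $2\sqrt{V/E}$ and reverses direction at rate $2\lambda_cV/E$. By [1, Theorem 3.2], its expected hitting time from $-a$ to $a$ is

$$T_c=\frac{\sqrt E}{2}I+\lambda_c\int_{-a}^a\int_{-\infty}^{\xi}\sqrt{\frac{V(\xi)}{V(\theta)}}\,d\theta\,d\xi+\mathbf 1_{\{\text{starts leftward}\}}\int_{-\infty}^{-a}\sqrt{\frac EV}.$$

The theorem is stated for double wells, but its proof uses only continuity, positivity and the tail condition. Comparing integrands gives the following.

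**Proposition 2.2.** *If two landscapes satisfy $|\log V-\log V_*|\le\epsilon$ on $(-\infty,a]$, then $e^{-\epsilon}\le T_c(V)/T_c(V_*)\le e^\epsilon$.*

### 2.3 Quantum ECD (qECD)

Let $H=-\partial_\theta V\partial_\theta$ be the Friedrichs operator on $L^2(\mathbb R)$. This is the rescaled Hamiltonian of [1] with $\lambda_q=1$. The initial state is the unit vector

$$\psi_\sigma\propto\chi_0(\theta)\,e^{-(\theta+a)^2/4\sigma^2}.$$

Here $0\le\chi_0\le1$ is a fixed smooth cutoff, equal to $1$ near $-a$ and compactly supported in $\{\theta<-a/2,\ y<I/4\}$. With the window $W=[a-\sigma,a+\sigma]$, the hitting time of [1, Definition 2.5] is

$$T_q(\sigma):=\inf_{\tau>0}\frac{\tau^2}{\int_0^\tau p_\sigma(t)\,dt},\qquad p_\sigma(t):=\|e^{-itH}\psi_\sigma\|_{L^2(W)}^2.$$

The cutoff is our only change, and it is exponentially small. Without it $p_\sigma(0)>0$, so letting $\tau\to0$ would make the infimum zero on every landscape.

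For $z=\mu+i\eta$, put $u_z:=(H-z)^{-1}\psi_\sigma$ and $P(\eta):=\int_{\mathbb R}\|u_{\mu+i\eta}\|^2_{L^2(W)}\,d\mu$.

**Lemma 2.3.** *We have $2\pi e^{-2}/T_q\le\sup_{\eta>0}\eta^2P(\eta)\le\pi/T_q$.*

## 3 Analyzing Transmission

### 3.1 Setup and Main Result

**Theorem 3.1.** *Every landscape satisfies*

*(i) $\limsup_{\sigma\to0}T_q(\sigma)\le C(1+Q)e^{Q/16}\,T_{\rm sm}$;*

*(ii) $T_q(\sigma)=O(\sigma^{-2})$ as $\sigma\to0$, even if $Q=\infty$.*

For smooth $V$, the orderings $H_b=V^b\hat pV^{1-2b}\hat pV^b$, with $\hat p=-i\partial_\theta$, differ by lower-order terms [1]. For rough $V$, the choice affects the exponent. We define $H_b$ as the Friedrichs operator of the form $\int V^{1-2b}|(V^b\psi)'|^2$.

**Corollary 3.2.** *Theorem 3.1(i) holds for $H_b$ with $(1-4b)^2Q$ in place of $Q$. For $H_{1/4}$, every landscape satisfies $\limsup_{\sigma\to0} T_q\le C\,T_{\rm sm}$.*

### 3.2 Energy-domain Analysis

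Individual eigenstates may be trapped, so we work at negative energy, where the resolvent is positive. Identify $\psi\in L^2(d\theta)$ with $V^{1/4}\psi\in L^2(dy)$, and let $G_\kappa(y,y')>0$ be the kernel of $(H+\kappa^2)^{-1}$. The next lemma is a deterministic form of O'Doherty–Anstey attenuation.

**Lemma 3.3.** *Let $Q<\infty$. As $\kappa\to\infty$, uniformly for $y=O(1/\kappa)$ and $y'=I+O(1/\kappa)$,*

$$G_\kappa(y,y')\ge\frac{1-o(1)}{2\kappa}\,e^{-\kappa(y'-y)-Q/32}.$$

### 3.3 Time-domain Analysis

The wave equation for $H$ has unit speed in $y$. Lemma 3.3 therefore forces a pulse to reach the window close to the earliest possible time. The pulse is short, so it occupies a wide band of frequencies.

**Lemma 3.4.** *Let $Q<\infty$, $s=\sigma/\sqrt{V_1}$ and $\kappa=1/(s\sqrt{Q+C_0})$, where $C_0\ge1$ is a large absolute constant. Let $\phi\in L^2(dy)$ be the normalized indicator of an interval of length $s$ in $y(W)$. For small $\sigma$,*

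$$\iint_{\eta>0}\min\Big\{1,\frac{I^2\eta^2}{\kappa^2}\Big\}|\langle\phi,u_z\rangle|^2\,d\mu\,d\eta\ge\frac{c\,\kappa s^2}{I}\,e^{-Q/16}.$$

### 3.4 Hitting Time

The interval $y(W)$ has length $(2+o(1))s\sqrt{V_1/V_0}$. It therefore contains $d=\lfloor\sqrt{V_1/V_0}\rfloor\ge\frac12\sqrt{V_1/V_0}$ disjoint intervals of length $s$. Sum Lemma 3.4 over them, then apply Bessel's inequality and Lemma 2.3:

$$\frac{c\,d\,\kappa s^2}{I}e^{-Q/16}\le\frac{\pi}{T_q}\int_0^\infty\min\Big\{\frac1{\eta^2},\frac{I^2}{\kappa^2}\Big\}d\eta=\frac{2\pi I}{\kappa T_q}.$$

Since $(\kappa s)^{-2}=Q+C_0$, this proves Theorem 3.1(i).

## 4 Analyzing Reflection

### 4.1 Setup and Main Results

Fix any double well $V_*$. Let $\chi$ be a smooth cutoff supported in $[-a/2,a/2]$ and equal to $1$ near $0$.

**Theorem 4.1.** *Let $m,n>0$ and*

$$V(\theta)=V_*(\theta)+\varepsilon\,\chi(\theta)\,|\theta|^m\cos|\theta|^{-n},\tag{4.1}$$

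*where $\varepsilon>0$ is small enough that $a$ remains a global minimum. As $\sigma\to0$, we have $T_q=O(1)$ if $n\le2m$, and $T_q\asymp\sigma^{-2}$ if $n>2m$.*

For $n>2m$, the ripple is Hölder with exponent $m/(n+1)$, which can be arbitrarily close to $1/2$. It can also be differentiable everywhere, as $\theta^2\cos\theta^{-5}$ is.

For the next result, a *plateau of length $\Lambda$* is an interval of Liouville length $\Lambda I$, inserted at $\theta=2a$, on which $V$ is constant. It lies beyond the target and does not affect sECD.

**Theorem 4.2.** *Let $Q,\Lambda\ge0$ and $\epsilon>0$. One can change $V_*$ by at most $\epsilon$ inside $(-a,a)$ and insert a plateau of length $\Lambda$, so that the result has roughness $Q$, has the same $I,V_0,V_1$, and satisfies*

$$\liminf_{\sigma\to0}T_q(\sigma)\ge c\,\min\big\{e^{Q/16},\,(1+\Lambda)e^{Q/32}\big\}\,T_{\rm sm}.$$

Taking $\Lambda=e^{Q/32}$ shows that $1/16$ is optimal in Theorem 3.1. With no plateau, the cost is still exponential in $Q$. For $Q=\Lambda=0$, the construction returns $V_*$ itself, which gives the matching lower bound anticipated in [1, Section 4.4].

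### 4.2 Energy-domain Analysis

For $\eta>0$, write $z=k^2$ with $k$ in the first quadrant, and put $\gamma=\operatorname{Im}k$. Let $\theta_0$ be the right endpoint of the support of $\chi_0$, and define

$$M(z):=\int_{\theta_0}^\infty|u_z|^2d\theta,\qquad S(z):=\sup_{\theta\in U}|u_z(\theta)|^2,\qquad U:=\{a/2\le\theta\le2a,\ |y-I|\le I/4\}.$$

**Lemma 4.3.** *Let $V$ be $C^1$ on the support of $\chi_0$.*

*(i) If $\eta S=O(|z|^{-2}M)$ for large $|z|$, then $T_q=\Omega(\sigma^{-2})$.*

*(ii) If $\gamma S\le KM$ for large $|z|$, then $\liminf_{\sigma\to0} T_q\ge c/(K\sqrt{V_1})$.*

### 4.3 The Supercritical Chirp

The local frequency of the ripple (4.1) takes every large value. Each high-frequency wave thus meets a stretch that reflects it resonantly. For $n>2m$, this reflection becomes almost perfect.

**Proposition 4.4.** *For (4.1) with $n>2m$, let $\nu=(n-2m)/(n+1)$. There is $c_V>0$ such that $\eta S=O(e^{-c_V|k|^\nu}M)$ for large $|z|$.*

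### 4.4 The Critical Chirp

We build the landscape of Theorem 4.2 from the profile $f_*$ of $V_*$. Choose $g\ge0$ with $\pi g^2=Q/16$, and a small $x_0\le I/16$ with $\cos(1/x_0)=0$. Put $y_1=I/2$, $y_2=y_1+x_0$, $x=y-y_1$, and

$$f=f_*+f_{\rm ch}+\epsilon_0\varpi,\qquad f_{\rm ch}=8g\sqrt x\,\cos(1/x)\,\mathbf 1_{\{0<x<x_0\}}.$$

Here $\varpi\ge0$ is a fixed smooth bump supported in $(I/2,3I/4)$, and $\epsilon_0$ is chosen so that $\int_0^Ie^{f/2}=2a$. Define $V(\theta(y))=e^{f(y)}$, where $\theta(y)=-a+\int_0^ye^{f/2}$.

Then $V=V_*$ outside $\{I/2\le y\le3I/4\}$, and $I$ is unchanged. As $x_0\to0$, we have $\epsilon_0\to0$ and $V\to V_*$ uniformly. Finally, insert the plateau.

**Lemma 4.5.** *For small $x_0$, this landscape has roughness $Q$. The transmission coefficient of $[y_1,y_2]$ satisfies $|\mathsf t(k)|^2\le Ce^{-Q/16}$ for all large $|k|$ with $\gamma\ge0$.*

**Proposition 4.6.** *For this landscape and large $|z|$,*

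$$\gamma S\le\frac{C}{I^2\sqrt{V_0}}\Big(e^{-Q/16}+\frac{e^{-Q/32}}{1+\Lambda}\Big)M.$$

Theorem 4.2 follows from Proposition 4.6 and Lemma 4.3(ii).

## 5 Case Study Comparison

Take the quartic of [1], $V_*=\omega^2(\theta^2-a^2)^2/8a^2+V_0$, with barrier height $\beta=a^2\omega^2/8$. Fix $a,V_0,E,\lambda_c$. As in [1], let $\sigma\to0$ first and then $\beta\to\infty$. By [1, Theorem 5.1] and its proof, $T_c\asymp\log\beta$ and $I^2\asymp\beta^{-1}\log^2\beta$, uniformly for large $\beta$. Proposition 2.2 and Theorems 3.1 and 4.2 now give a sharp crossover.

**Corollary 5.1.** *Fix $\delta\in(0,16)$, and consider landscapes within a factor $2$ of $V_*$ on $(-\infty,a]$. All of them have $T_c\asymp\log\beta$. If $Q\le(16-\delta)\log\beta$, then $T_q/T_c\to0$. For some with $Q=(16+\delta)\log\beta$, we have $T_q/T_c\to\infty$.*

**Remark 5.2.** The slowdown does not need an exact singularity. Fix $\sigma$ and mollify the ripple in (4.1). The quadratic forms agree up to factors $1+o(1)$, so the resolvents converge, and hence so does $p_\sigma(t)$. The bound $p_\sigma(t)\le\min\{1,t^2\|H\psi_\sigma\|^2\}$ confines the optimal $\tau$ to a compact subset of $(0,\infty)$, so $T_q$ converges too. Thus, for $\alpha<1/2$, the smooth landscapes in any $C^\alpha$ neighborhood of the quartic already have worst-case hitting time $\Omega(\sigma^{-2})$.

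## 6 Future Directions

**Landscape Generalizations.** Our law is a worst-case statement, and we do not know whether the factor $1+Q$ or the plateau can be removed. A Brownian profile has finite $Q$, so Theorem 3.1 applies to it. The mean transmission of a random slab decays with a quarter of the typical exponent [12]. This suggests the rate $Q/64$ for Brownian profiles, which we have not proved. Higher dimensions are also open.

**Algorithmic Considerations.** Corollary 3.2 favors the ordering $H_{1/4}$ for rough objectives. It remains to determine whether it can be simulated on a grid that does not resolve the ripples.

## A Proofs of Results in Sections 2 and 3

Primes denote $y$-derivatives unless stated otherwise. With $Z=\sqrt V$, the operator $H$ acts as $-Z^{-1}\partial_yZ\partial_y$ on $L^2(Z\,dy)$. Suppose $u$ solves $-(Zu')'=zZu$ to the right of $y$, and agrees there with an element of the form domain. Integration by parts gives

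$$-Zu'\bar u\,(y)=\int_y^{y(\infty)}Z\big(|u'|^2-z|u|^2\big).\tag{A.1}$$

**Proof of Lemma 2.3.** Since $u_z=i\int_0^\infty e^{izt}e^{-itH}\psi_\sigma\,dt$, Plancherel's theorem gives $P(\eta)=2\pi\int_0^\infty e^{-2\eta t}p_\sigma\,dt$. For the upper bound, integrate by parts and use $\int_0^tp_\sigma\le t^2/T_q$. For the lower bound, restrict to $t\le1/\eta$. ∎

**Proof of Lemma 3.3.** Let $u_+$ and $u_-$ be the positive solutions of $(Zu')'=\kappa^2Zu$ that satisfy the boundary condition at the right and left ends. By (A.1) and its mirror image, we may write $u_\pm'=\mp\kappa e^{r_\pm}u_\pm$. Put $\zeta=\log Z=f/2$. Then $r_\pm+\zeta$ is $C^1$, and

$$(r_\pm+\zeta)'=\pm2\kappa\sinh r_\pm.$$

Write $r=r_+$ and split $e^r=\cosh r+\sinh r$. For $y\le y'$, the Wronskian formula becomes

$$G_\kappa(y,y')=\frac{e^{(r(y)-r(y'))/2}}{\kappa\,(e^{r(y)}+e^{r_-(y)})}\exp\Big(-\kappa\int_y^{y'}\cosh r\Big).\tag{A.2}$$

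*Step 1: $r_\pm\to0$ locally uniformly.* Suppose $\zeta$ oscillates by at most $\epsilon$ on $[y_0,y_0+\delta]$ and $r(y_0)\ge2\epsilon$. Then $v=r+\zeta-\zeta(y_0)-\epsilon$ satisfies $v'\ge2\kappa\sinh v$ and $v(y_0)\ge\epsilon$. Hence

$$1>\tanh\big(v(y_0+\delta)/2\big)\ge e^{2\kappa\delta}\tanh(\epsilon/2),$$

which fails for large $\kappa$. The case $r(y_0)\le-2\epsilon$ and the function $r_-$ are treated symmetrically.

*Step 2: the linearized equation.* Let $\bar\zeta$ be the continuous function that equals $\zeta$ on $[0,I]$ and is constant on each side. Put $\Delta_h=\bar\zeta(\cdot+h)-\bar\zeta$ and $D(h)=\|\Delta_h\|^2_{L^2(\mathbb R)}$. By continuity at the endpoints, $D(h)\le(Q/4+o(1))h$ as $h\to0$. Also $D(h)=O(1+h)$.

Let $h,h'$ be independent exponential variables of rate $2\kappa$, and set $\rho=\mathbb E\Delta_h$. Then $(\rho+\bar\zeta)'=2\kappa\rho$, and $\rho\to0$ uniformly. We have $2\langle\Delta_h,\Delta_{h'}\rangle=D(h)+D(h')-D(|h-h'|)$, and $|h-h'|$ has the same law as $h$. Therefore

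$$\|\rho\|^2=\tfrac12\,\mathbb ED(h)\le\frac{Q+o(1)}{16\kappa}.$$

*Step 3: comparison.* On $[0,I]$ we have $(r-\rho)'=2\kappa(r-\rho)+2\kappa(\sinh r-r)$. Multiply by $r-\rho$ and integrate. With norms in $L^2[0,I]$, Step 1 gives

$$\kappa\|r-\rho\|^2\le\tfrac12(r-\rho)(I)^2+\kappa\|\sinh r-r\|^2=o(1)+o(1)\,\kappa\|r\|^2.$$

So $\kappa\|r\|^2\le Q/16+o(1)$, and $\kappa\int_0^I(\cosh r-1)\le Q/32+o(1)$. Moving the endpoints by $O(1/\kappa)$ changes this by $o(1)$. Substitute in (A.2). ∎

**Proof of Lemma 3.4.** Let $\phi$ be supported on $[y_*,y_*+s]$, and put $R=\sqrt{Q+C_0}$, so that $\kappa=1/(Rs)$. In $L^2(dy)$, the state $\psi_\sigma$ is nonnegative, and it is at least $cs^{-1/2}$ on $[0,s]$. Choose $\delta>0$ with $V\ge V_1/4$ for $0\le y\le\delta$. Then

$$\|\psi_\sigma\mathbf 1_{\{y\ge x\}}\|\le2e^{-\min(x,\delta)^2/16s^2}\qquad(x\ge0).\tag{A.3}$$

Define the wave amplitude and its high-pass version by

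$$w(t)=\langle\phi,\cos(t\sqrt H)\psi_\sigma\rangle,\qquad \tilde w(t)=w(t)-\kappa\int_0^te^{-\kappa(t-t')}w(t')\,dt'.$$

For $\operatorname{Im}k>0$, the spectral theorem gives

$$\Phi(k):=\int_0^\infty e^{ikt}\tilde w\,dt=\frac{k}{k+i\kappa}\int_0^\infty e^{ikt}w\,dt=\frac{-ik^2}{k+i\kappa}\langle\phi,u_{k^2}\rangle.$$

At $k=i\kappa$, positivity and Lemma 3.3 yield

$$\int_0^\infty e^{-\kappa(t-y_*)}\tilde w(t)\,dt\ge c\,s\,e^{-Q/32}.\tag{A.4}$$

By finite propagation speed, $|\tilde w(y_*-x)|$ is at most twice the right side of (A.3). The times $t\le y_*-Rs$ therefore contribute to (A.4) at most

$$4\int_{Rs}^{2I}e^{x/s-\min(x,\delta)^2/16s^2}dx\le Cs\,e^{-R^2/32}+o(s).$$

For large $C_0$, this is less than half the right side of (A.4). Apply Cauchy–Schwarz to the remaining times, and then Plancherel. For every $\gamma\in[1/I,2/I]$, we get

$$\int_{\operatorname{Im}k=\gamma}|\Phi|^2=2\pi\int_0^\infty e^{-2\gamma t}\tilde w^2dt\ge c\,\kappa s^2e^{-Q/16}.$$

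Integrate over these $\gamma$. Where $|\operatorname{Re}k|\le1/I$, the bound $|w|\le1$ gives $|\Phi|\le3/\kappa$. That region contributes $O(s^2)$, which is negligible against $\kappa s^2\asymp s$. Since $|\Phi(-\bar k)|=|\Phi(k)|$,

$$\iint_\Sigma|\Phi|^2\ge\frac{c\,\kappa s^2}{I}e^{-Q/16},\qquad\Sigma=\{\operatorname{Re}k\ge1/I,\ 1/I\le\operatorname{Im}k\le2/I\}.$$

Change variables to $z=k^2$, which has Jacobian $4|k|^2$. On $\Sigma$ we have $|k|\le2I\eta$, so $|k/(k+i\kappa)|\le\min\{1,2I\eta/\kappa\}$. The lemma follows. ∎

**Proof of Theorem 3.1(ii).** By Cauchy–Schwarz, $\|u_i\|_{L^2(W)}^2\le\int_0^\infty e^{-t}p_\sigma\,dt\le2/T_q$. Since $V\ge V_0$, the resolvent $(H-i)^{-1}$ is bounded between the Sobolev spaces $H^{-1}(\mathbb R)$ and $H^1(\mathbb R)$. So $u_i/\|\psi_\sigma\|_1$ converges uniformly to the Green function with pole at $-a$. Its value at $a$ is nonzero, because Weyl solutions at nonreal energy have no zeros, by (A.1). As $\|\psi_\sigma\|_1^2\asymp\sigma$, we get $\|u_i\|^2_{L^2(W)}\asymp\sigma^2$. ∎

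**Proof of Corollary 3.2.** Put $u=V^b\psi$ and $Z=V^{1/2-2b}$. The form of $H_b$ is $\int Z|u'|^2dy$ on $L^2(Z\,dy)$. Since $\sqrt Zu=V^{1/4}\psi$, the state and window in $L^2(dy)$ are unchanged. The proof of Theorem 3.1(i) now applies with $\zeta=(1-4b)f/2$. ∎

## B Proofs of Results in Section 4

Write $-(Zu')'=k^2Zu$ as the system $u'=ikv/Z$, $v'=ikZu$. Define

$$A,B=\tfrac12\big(\sqrt Z\,u\pm v/\sqrt Z\big),\qquad N=|A|^2+|B|^2,\qquad J=|A|^2-|B|^2.$$

Then $2N=Z(|u|^2+|u'/k|^2)$ and $J=\operatorname{Re}(u\bar v)$. Every solution satisfies $J'=-2\gamma N$.

Now take $u=u_z$, to the right of $\theta_0$. By (A.1) and $J\le N$,

$$J(y)=2\gamma\int_y^{y(\infty)}N,\qquad J(y')\le e^{-2\gamma(y'-y)}N(y)\quad(y'\ge y).\tag{B.1}$$

Let $\mathcal I$ be a compact interval to the right of $\theta_0$. Testing the equation against $\bar u$ times a squared cutoff (Caccioppoli's inequality) gives

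$$\int_{\mathcal I}N\,dy\le CM\quad\text{for large }|k|.\tag{B.2}$$

The same test and Sobolev's inequality give $S=O(M)$ for bounded $z$.

Where $f$ is absolutely continuous, put $q=f'/4$. Then

$$A'=ikA+qB,\qquad B'=-ikB+qA.\tag{B.3}$$

On a compact interval where $q\in L^1$, we have

$$N(y')\le2e^{2\gamma|y'-y|}N(y)\quad\text{for large }|k|.\tag{B.4}$$

To see this, take a smooth $\tilde q$ close to $q$ in $L^1$. The pair $\big(A+\frac{\tilde qB}{2ik},\,B-\frac{\tilde qA}{2ik}\big)$ solves (B.3) with $q-\tilde q$ in place of $q$, up to coefficients of $L^1$ norm $O(1/|k|)$. Grönwall's inequality gives (B.4).

**Proof of Lemma 4.3.** For small $\sigma$ we have $P(\eta)\le2\sigma\int S\,d\mu$. Also, $\eta\int\|(H-z)^{-1}\psi\|^2d\mu=\pi\|\psi\|^2$ for every $\psi$.

(i) Since $S=O(M)$ for bounded $z$, we have $\eta S=O(|z+1|^{-2}M)$ for all $z$. Insert $u_z=u_{-1}+(z+1)(H-z)^{-1}u_{-1}$ to get $\eta^2P(\eta)=O(\sigma\|u_{-1}\|^2)$. Moreover $\|u_{-1}\|^2=O(\|\psi_\sigma\|_1^2)=O(\sigma)$. Apply Lemma 2.3.

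(ii) Now $\eta S\le(2K|z|^{1/2}+O(1))M$ for all $z$. To the right of $\theta_0$ we have $zu_z=(H-z)^{-1}H\psi_\sigma$. Hence

$$\eta\int M\,d\mu\le\pi,\qquad\eta\int|z|^2M\,d\mu\le\pi\|H\psi_\sigma\|^2\le CV_1^2\sigma^{-4}.$$

Hölder's inequality gives $\eta\int|z|^{1/2}M\,d\mu\le C\sqrt{V_1}/\sigma$. So $\eta^2P(\eta)\le CK\sqrt{V_1}+O(\sigma)$, and Lemma 2.3 applies. ∎

**Proof of Proposition 4.4.** In this proof, constants depend on $V$ and primes denote $\theta$-derivatives. Let $J_*$ be the value of $J$ at $\theta=a/2$. With norms on $[a/2,\infty)$, (B.1) gives $S\le2\|u\|\|u'\|\le C|k|J_*/\gamma$. So $\eta S\le C|k|^2J_*$, and it suffices to prove

$$J_*\le Ce^{-c|k|^\nu}M.\tag{B.5}$$

If $\gamma\ge|k|^\nu$, average (B.1) over $\theta\in[0,a/4]$ and use (B.2).

Assume $\gamma\le|k|^\nu$, and let $\varphi=-\theta^{-n}$. Choose $\theta_k\asymp|k|^{-1/(n+1)}$ so that

$$\varphi'(\theta_k)=2\kappa,\qquad\kappa:=\operatorname{Re}k/\sqrt{V_k},\qquad V_k:=V_*(\theta_k).$$

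Put $\delta=\varepsilon\theta_k^m/V_k$ and $\mathcal I=\big[\theta_k,\ \theta_k\big(1+\frac{\delta}{16(n+1)}\big)\big]$. On $\mathcal I$, as $|k|\to\infty$,

$$|\varphi'-2\kappa|\le\kappa\delta/8,\qquad V_k/V=1-\delta\cos\varphi+o(\delta),\qquad\gamma/|k|=o(\delta).$$

Thus $w=Vu'/(i\kappa V_k)$ satisfies

$$u'=i\kappa\big(1-\delta\cos\varphi+o(\delta)\big)w,\qquad w'=i\kappa\big(1+o(\delta)\big)u.$$

Set $\mathcal N=|u+w|^2+|u-w|^2\asymp N$ and $\Pi=(u+w)\overline{(u-w)}\,e^{-i\varphi}$, so that $|\Pi|\le\mathcal N/2$. Direct differentiation gives $\mathcal N'=O(\kappa\delta\mathcal N)$ and

$$\Pi'=i(2\kappa-\varphi')\Pi+i\kappa\delta\cos\varphi\,\big(\tfrac12\mathcal Ne^{-i\varphi}-\Pi\big)+o(\kappa\delta\mathcal N).$$

We cancel the oscillating terms by setting

$$\Xi=\operatorname{Im}\Pi-\tfrac{\delta}{16}\mathcal N\sin2\varphi+\tfrac\delta2\operatorname{Re}\Pi\,\sin\varphi.$$

Then $|\Xi|\le\mathcal N$, and

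$$\Xi'=\tfrac14\kappa\delta\mathcal N+(2\kappa-\varphi')\operatorname{Re}\Pi+o(\kappa\delta\mathcal N)\ \ge\ \tfrac18\kappa\delta\mathcal N\ \ge\ \tfrac18\kappa\delta|\Xi|.$$

Divide $\mathcal I$ into five intervals of length $\ell$, and note that $\kappa\delta\ell\asymp\theta_k^{2m-n}\asymp|k|^\nu$. From a positive value, $\Xi$ grows exponentially to the right. From a negative value, $|\Xi|$ grows exponentially to the left. On the middle interval, therefore,

$$|\Xi|\le e^{-\kappa\delta\ell/8}\,\ell^{-1}\int_{\mathcal I}\mathcal N\le Ce^{-c|k|^\nu}M,$$

where we used (B.2) on $[0,a/4]$. Integrating $\Xi'\ge\kappa\delta\mathcal N/8$ over the middle interval gives a point at which $\mathcal N\le Ce^{-c|k|^\nu}M$. Now (B.1) gives (B.5). ∎

**Proof of Theorem 4.1.** For $n>2m$, combine Proposition 4.4, Lemma 4.3(i) and Theorem 3.1(ii).

For $n\le2m$, consider an increment of $V$ over a distance $O(h)$. It is $O(h+h^{m/(n+1)})$ if $|\theta|\le h^{1/(n+1)}$, and $O(h+h|\theta|^{m-n-1})$ otherwise. The squares integrate to $O(h)$. Since $\theta(y)$ is locally bi-Lipschitz, $Q<\infty$, and Theorem 3.1(i) applies. ∎

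**Proof of Lemma 4.5.** Let $\mathcal M(k)$ be the transfer matrix of $(A,B)$ from $y_1$ to $y_2$. It is entire and has determinant $1$. For $\gamma\ge0$, monotonicity of $J$ gives $|\mathcal M_{22}|^2\ge1+|\mathcal M_{12}|^2$. So the transmission coefficient $\mathsf t:=1/\mathcal M_{22}$ is analytic and bounded by $1$ there, and

$$|A(y_2)|\le|\mathsf t|\,|A(y_1)|+|B(y_2)|.\tag{B.6}$$

The case $g=0$ is now immediate. For $g>0$, it suffices to bound $\mathsf t$ as $k\to+\infty$ along the reals. Indeed, $|\mathsf t(-k)|=|\mathsf t(k)|$ for real $k$, and $|\mathsf t|^2$ is dominated by its Poisson integral.

For real $k$ we have $\mathcal M\in SU(1,1)$, so $\|\mathcal M^{-1}\|\le2/|\mathsf t|$. We therefore need a nonzero solution with

$$N(y_1)\ge c\,e^{\pi g^2}N(y_2).\tag{B.7}$$

Put $A=e^{ikx}\mathsf a$ and $B=e^{-ikx}\mathsf b$. On $(0,x_0)$, system (B.3) becomes $\mathsf a'=h\mathsf b$, $\mathsf b'=\bar h\mathsf a$. Here $h=h_0+h_1$, with

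$$h_0=igx^{-3/2}\big(e^{-i\phi_+}-e^{-i\phi_-}\big),\qquad\phi_\pm=2kx\pm1/x.$$

The function $|h_1|$ does not depend on $k$, and its integral is at most $1$ when $x_0$ is small. Substitute $\xi=\sqrt{2kx}-1/\sqrt x$. Then

$$\phi_+=\xi^2+2\sqrt{2k},\qquad\phi_-=\xi\sqrt{\xi^2+4\sqrt{2k}},\qquad x^{-3/2}dx=\frac{2\,d\xi}{1+\sqrt{2k}\,x}.$$

*The outer regions $|\xi|\ge X$.* On each of them, both phases have monotone $\xi$-derivatives of modulus at least $2|\xi|$. The amplitude is monotone and at most $2$. Let $\Gamma(x)$ be the integral of $h_0$ from the outer endpoint of the region, $0$ or $x_0$, to $x$. Van der Corput's lemma gives $|\Gamma|\le Cg/|\xi|$.

For $X$ large in terms of $g$, we thus have $|\Gamma|\le1/4$ and $\int|\Gamma|^2|h_0|\,dx\le Cg^3/X\le1$. The quantity

$$\tilde N=(1+2|\Gamma|^2)N-4\operatorname{Re}(\bar\Gamma\mathsf a\bar{\mathsf b})$$

lies between $N/2$ and $2N$. Since $N'=4\operatorname{Re}(\bar h\mathsf a\bar{\mathsf b})$ and $(\mathsf a\bar{\mathsf b})'=hN$,

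$$\tilde N'=8|\Gamma|^2\operatorname{Re}(\bar h\mathsf a\bar{\mathsf b})+4\operatorname{Re}(\bar h_1\mathsf a\bar{\mathsf b})-4N\operatorname{Re}(\bar\Gamma h_1).$$

By Grönwall's inequality and continuity at $x=0$, $N$ changes by at most an absolute factor across each outer region.

*The inner region $|\xi|\le X$.* Fix $X$ and let $k\to\infty$. The amplitude tends uniformly to $1$, the term $e^{-i\phi_-}$ tends weakly to $0$, and the integral of $|h_1|$ tends to $0$. Absorb a constant phase into $\mathsf b$. By Arzelà–Ascoli, the transfer matrix converges to that of

$$\partial_\xi\mathsf a=ge^{-i\xi^2}\mathsf b,\qquad\partial_\xi\mathsf b=ge^{i\xi^2}\mathsf a.$$

As in [15], this system is solved by a parabolic cylinder function:

$$\mathsf a=e^{\varsigma^2/4}D_\lambda(\varsigma),\qquad\lambda=-ig^2/2,\qquad\varsigma=\sqrt2\,e^{-i\pi/4}\xi.$$

By [17], $\mathsf a=\varsigma^\lambda+O(1/|\varsigma|)$ on both rays $\arg\varsigma=-\pi/4$ and $\arg\varsigma=3\pi/4$. On the first ray, $\partial_\varsigma\mathsf a=\lambda e^{\varsigma^2/4}D_{\lambda-1}(\varsigma)\to0$. Hence $N\to e^{-\pi g^2/4}$ as $\xi\to+\infty$, while $|\mathsf a|^2\to e^{3\pi g^2/4}$ as $\xi\to-\infty$. Taking $X$ large, and then $k$ large, proves (B.7).

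*The roughness.* The same inner and outer estimates show that $|\int_0^{x_0}h_0\,dx|\to g\,|\int_{\mathbb R}e^{-i\xi^2}d\xi|=g\sqrt\pi$. Let $\hat f_{\rm ch}(\omega)=\int f_{\rm ch}\,e^{-i\omega x}dx$. Integration by parts and the Riemann–Lebesgue lemma give $|\omega\hat f_{\rm ch}(\omega)|^2\to16\pi g^2=Q$ as $|\omega|\to\infty$. By Plancherel, as $\delta\to0$,

$$\frac1\delta\|f_{\rm ch}(\cdot+\delta)-f_{\rm ch}\|^2=\int\frac{2\sin^2(\omega\delta/2)}{\pi\delta\omega^2}\,|\omega\hat f_{\rm ch}(\omega)|^2d\omega\to Q.$$

The remainder $f-f_{\rm ch}$ is locally Lipschitz, so it does not change the limit. ∎

**Proof of Proposition 4.6.** Write $N_j=N(y_j)$, $\hat\gamma=\gamma I$ and $L=1+\Lambda$. Estimate (B.4) holds on $[3I/8,y_1]$, and from $y_2$ to the right end of the plateau. Average it over intervals of length $I/(8+8\hat\gamma)$ adjacent to the chirp, and use (B.2):

$$N_1+N_2\le C(1+\hat\gamma)M/I.$$

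The plateau ends at Liouville distance at least $7LI/16$ from $y_2$. So (B.1), (B.4) and (B.6) give

$$c\min\{1,\hat\gamma L\}\,N_2\le J(y_2)\le|\mathsf t|\sqrt{2N_1N_2}.$$

Next, $N(y)\le Ce^{-\hat\gamma/8}N_2$ on $U$. For $\hat\gamma\le1$, this is (B.4). For $\hat\gamma\ge1$, (B.4) and (B.1) give

$$N(y)\le C\gamma\int_{y-1/(8\gamma)}^yN\le CJ(5I/8)\le Ce^{-\hat\gamma/8}N_2.$$

Combine these bounds with $|u|^2\le2N/\sqrt{V_0}$ and Lemma 4.5:

$$I^2\sqrt{V_0}\,\gamma S\le C\hat\gamma(1+\hat\gamma)e^{-\hat\gamma/8}\min\Big\{1,\frac{e^{-Q/16}}{\min\{1,\hat\gamma L\}^2}\Big\}M.$$

If $\hat\gamma L\ge1$, the right side is at most $Ce^{-Q/16}M$. Otherwise, bound the outer minimum by the geometric mean of its two entries, which gives $Ce^{-Q/32}M/L$. ∎
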